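# The optimal linear rate of fully linearized alternating direction methods for two-block separable convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract** A fully linearized alternating direction method of multipliers (ADMM) minimizes $f(x)+g(y)$ subject to $Ax+By=c$ using one product with each of $A,A^T,B,B^T$ per iteration. We determine the best dimension-free linear rate that a deterministic method can attain with this information. We assume that $f$ is smooth and strongly convex, that $A$ has full row rank, and that bounds on the curvatures and singular values are known. Two classes are treated. In the first, $g$ may be nonsmooth, and either $g$ is strongly convex or $B$ has full column rank. In the second, $(g,B)$ satisfies the same kind of assumptions as $(f,A)$. In both classes the optimal rate is exactly $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa=\max\{\kappa_A,\kappa_B\}$ and $\kappa_A,\kappa_B$ are explicit condition numbers. A new single-loop alternating method attains this rate, and the lower bound holds even if $f$ and $g$ are known completely. Thus linearizing both subproblems costs no more, in rate, than linearizing the worse one. In the second class, no deterministic method that treats $(A,B)$ as one operator is as fast. A variant uses $O(\sqrt{\kappa_A}\log(1/\varepsilon))$ products with $A,A^T$ and $O(\sqrt{\kappa_B}\log(1/\varepsilon))$ with $B,B^T$ as $\varepsilon\to0$.

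**Keywords** alternating direction method of multipliers · linearization · separable convex programming · linear convergence · lower complexity bound

**Mathematics Subject Classification** 65K10 · 90C25 · 90C60

## 1 Introduction

Many models in statistics and image processing minimize two convex functions whose variables are coupled by a linear constraint. The ADMM [1,2] handles the two functions in turn, but its subproblems contain the constraint matrices and may be expensive. Linearization removes the matrices from the subproblems by adding proximal terms. These terms shorten the steps, so much work has gone into making them small.

He, Ma and Yuan [3] found the smallest admissible proximal parameter for one linearized subproblem. Symmetric and relaxed versions were studied in [4,5]. Chang, Liu, Zhao and Song [6] linearized both subproblems in their G-LADMM and enlarged the parameter domain of [4]. Their experiments show a conflict between small proximal terms and large dual steps, and the classic ADMM remains slightly faster in one of their LASSO tests. The question behind this line of work is how fast a fully linearized method can be, and how much speed linearization must cost.

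Linear convergence of ADMM under strong convexity and rank conditions was studied in [7,8]. Giselsson and Boyd [9] obtained its tight rate with exact subproblems. For a single coupling matrix, optimal complexity is known up to constant factors in several settings [10–13]; see also [14]. Chen et al. [15] found an exact sublinear minimax bound for span methods that call a fixed linearized ADMM mapping. We know of no earlier result that determines the optimal linear rate when two matrices are accessed separately through products.

In this paper we determine that rate for the two classes defined in Section 2. In both, $f$ is smooth and strongly convex and $A$ has full row rank. Class I allows a nonsmooth $g$, provided that $g$ is strongly convex or $B$ has full column rank. Class II has a smooth strongly convex $g$ and a matrix $B$ of full row rank. Methods are deterministic, the class constants are known, and the worst case is taken over all dimensions. Write
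$$\theta(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
With the condition numbers $\kappa_A,\kappa_B$ in (3) and (4), we prove the following.

1. The optimal rate is $\theta(\max\{\kappa_A,\kappa_B\})$. It does not improve if the matrix with the smaller of these two numbers is disclosed to the method.
2. For convex $g$ and $B=-I$, this is the rate of optimally tuned ADMM with exact subproblems. For convex $g$ and a general $B$ of full column rank, linearization multiplies the condition number in that rate by exactly the condition-number bound of $B^TB$.
3. In Class II, a method that uses only the stacked matrix $(A,B)$ cannot beat $\theta(\kappa_A+\kappa_B-1)$. The optimal rate therefore cannot be obtained by applying a one-operator method to $(A,B)$.
4. If different numbers of products with $A$ and $B$ are allowed, both can be kept within an absolute factor of their separate lower bounds at the same time, provided that $\kappa_A,\kappa_B\ge4$ and the tolerance is small.

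The subproblems of our method contain no matrix. For a smooth block they are proximal steps of a quadratically modified function, which do not always reduce to proximal steps of the original function (Remark 1).

Several ingredients come from earlier work. Alternating over-relaxation goes back to iterative methods for linear systems [17]. Moving quadratic terms between functions and between their conjugates is used in [18]. Our energy argument is in the spirit of the sector analysis in [8,19]. The lower bound uses the chain and resisting-oracle technique [11,20,21]. Separating the numbers of calls to different oracles is the aim of [22,23].

The paper is organized as follows. Section 2 describes the model and the admissible methods. Section 3 presents the algorithm, and Section 4 splits it into two parts that can be studied separately. Convergence is proved in Section 5 and optimality in Section 6. Section 7 concludes.

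## 2 The Model and Some Algorithms

We consider
$$\min\{f(x)+g(y)\mid Ax+By=c\}\tag{1}$$
in finite-dimensional Euclidean spaces. The function $g$ is closed, proper and convex. It may take the value $+\infty$, so constraints on $y$ are included. A point $w^\star=(x^\star,y^\star,\lambda^\star)$ is a solution if
$$A^T\lambda^\star=\nabla f(x^\star),\qquad B^T\lambda^\star\in\partial g(y^\star),\qquad Ax^\star+By^\star=c.\tag{2}$$

Throughout, $f$ is $\mu_f$-strongly convex with $L_f$-Lipschitz gradient, and $a_-I\preceq AA^T\preceq a_+I$. Here $0<\mu_f<L_f$ and $0<a_-\le a_+$. The second block belongs to one of two classes.

**Class I.** The function $g-\frac{\mu_g}2\|\cdot\|^2$ is convex and $b_-I\preceq B^TB\preceq b_+I$, where $\mu_g\ge0$, $0\le b_-\le b_+$, $b_+>0$ and $\mu_g+b_->0$. We set
$$m=\frac{a_-}{L_f},\qquad \kappa_A=\frac{L_fa_+}{\mu_fa_-},\qquad \kappa_B=\frac{\mu_g+b_+L_f/a_-}{\mu_g+b_-\mu_f/a_+}.\tag{3}$$

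**Class II.** The function $g$ is $\mu_g$-strongly convex with $L_g$-Lipschitz gradient and $b_-I\preceq BB^T\preceq b_+I$, where $0<\mu_g<L_g$ and $0<b_-\le b_+$. We set
$$m=\frac{a_-}{L_f}+\frac{b_-}{L_g},\qquad \kappa_A=\frac{a_+/\mu_f+b_-/L_g}{m},\qquad \kappa_B=\frac{b_+/\mu_g+a_-/L_f}{m}.\tag{4}$$

In both classes $\kappa_A,\kappa_B>1$. Lemma 1 will show that $w^\star$ exists and is unique.

For ADMM with exact subproblems and an arbitrary convex $g$, the best choice of penalty and relaxation parameters gives the rate $\theta(\kappa_A)$, with $\kappa_A$ from (3), for the underlying Douglas–Rachford sequence. This bound is tight [9, Corollaries 2 and 3]. The G-LADMM of [6] replaces the exact subproblems by
$$\begin{aligned}
x^{k+1}&=\operatorname{prox}_{f/r_A}\big(x^k+r_A^{-1}A^T[\lambda^k-\sigma(Ax^k+By^k-c)]\big),\\
\lambda^{k+\frac12}&=\lambda^k-\gamma\sigma(Ax^{k+1}+By^k-c),\\
y^{k+1}&=\operatorname{prox}_{g/(\tau r_B)}\big(y^k+(\tau r_B)^{-1}B^T\lambda^{k+\frac12}\big),\\
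\lambda^{k+1}&=\lambda^{k+\frac12}-\sigma B(y^{k+1}-y^k).
\end{aligned}$$
Each iteration needs one new product with each of $A,A^T,B,B^T$. The next definition covers this scheme with any parameters, as well as its adaptive, inertial and restarted variants.

**Definition 1** An *$(N_A,N_B)$-method* is a deterministic procedure that is given $f,g,c$ and the class constants. It may request at most $N_A$ products with each of $A,A^T$ and at most $N_B$ products with each of $B,B^T$, in any order. All other computation is unrestricted. It returns a point $w=(x,y,\lambda)$. For a fixed class, put
$$\mathcal E(N_A,N_B)=\inf_{\text{methods}}\ \sup_{\text{problems}}\ \frac{\|w-w^\star\|}{\|w^\star\|},\tag{5}$$
where the supremum is over problems of all dimensions with $w^\star\ne0$.

The origin plays the role of the starting point in (5).

## 3 An Optimal Linearized Method

### 3.1 Notations and a Reformulation

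We write $f^*$ for the convex conjugate and $\|z\|_S^2=\langle z,Sz\rangle$. The letter $\Gamma$ denotes a positive number that depends only on the class constants. It may change from line to line.

The algorithm is easiest to state for the problem
$$\min_{z,v}\ \varphi(z)+\psi(v)+\tfrac12\|Cz+Dv-c_0\|^2.\tag{6}$$
Here $\varphi,\psi$ are closed and proper, $\varphi$ is $1$-strongly convex, $\psi$ is $\mu$-strongly convex, and
$$\|C\|^2\le\kappa_1-1,\qquad d_-I\preceq D^TD\preceq d_+I,\qquad \kappa_2:=\frac{\mu+d_+}{\mu+d_-/\kappa_1}.$$
We require $\kappa_1>1$, $d_+>0$, $\mu,d_-\ge0$ and $\mu+d_->0$. The form $\|z\|^2+\mu\|v\|^2+\|Cz+Dv\|^2$ is then positive definite, so (6) is strongly convex. Hence exactly one triple satisfies
$$C^T\nu^\star\in\partial\varphi(z^\star),\qquad D^T\nu^\star\in\partial\psi(v^\star),\qquad \nu^\star=c_0-Cz^\star-Dv^\star.\tag{7}$$

**Lemma 1** *Every problem in Class I or II has a unique solution and a reformulation (6) with $\kappa_1=\kappa_A$ and $\kappa_2=\kappa_B$. Moreover, $\nu^\star=\sqrt m\,\lambda^\star$ and $\|(z^\star,v^\star,\nu^\star)\|\le\Gamma\|w^\star\|$. In Class I, $v^\star=y^\star$.*

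*Proof* Let $\eta=1/\mu_f-1/L_f$. The function $f_0=f^*-\frac1{2L_f}\|\cdot\|^2$ is convex with $\eta$-Lipschitz gradient. Put $\tilde A=(AA^T-a_-I)^{1/2}$, and define $\varphi$ and $C$ by
$$\varphi^*(s_1,s_2)=f_0(s_1/\sqrt\eta)+\tfrac12\|s_2\|^2,\qquad C=m^{-1/2}\big(\sqrt\eta\,A,\ L_f^{-1/2}\tilde A\big).$$
Since $\nabla\varphi^*$ is $1$-Lipschitz, $\varphi$ is $1$-strongly convex. Also
$$CC^T=\frac1m\Big(\frac{AA^T}{\mu_f}-\frac{a_-}{L_f}I\Big)\preceq(\kappa_A-1)I.$$
For any $\lambda$, let $\nu=\sqrt m\,\lambda$, $x=\nabla f^*(A^T\lambda)$ and $z=\nabla\varphi^*(C^T\nu)$. Direct calculation gives
$$z=\Big(\frac{x-A^T\lambda/L_f}{\sqrt\eta},\ \frac{\tilde A\lambda}{\sqrt{L_f}}\Big),\qquad \sqrt m\,Cz=Ax-\frac{a_-}{L_f}\lambda.\tag{8}$$

In Class I take $v=y$, $\psi=g$, $D=B/\sqrt m$, $\mu=\mu_g$ and $d_\pm=b_\pm/m$. In Class II construct $(\psi,D)$ from $(g,B)$ as $(\varphi,C)$ was constructed from $(f,A)$, and take $\mu=1$, $d_-=0$, $d_+=\kappa_B-1$. In both cases $\kappa_2=\kappa_B$.

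Let $c_0=c/\sqrt m$. By (8) and the definition of $m$, the equation $Ax+By=c$ becomes $\nu=c_0-Cz-Dv$. Thus the solutions of (2) and (7) correspond one to one. The norm bound follows from (8) and, in Class II, its analogue for $v$. □

### 3.2 The Algorithm

The method stores four vectors $\hat z,\hat p,\bar v,\hat v$. A superscript $+$ marks their updated values.

**Algorithm 1** (for solving problem (6))

**Step 0.** Set
$$H=\sqrt{\max\{\kappa_1,\kappa_2\}},\qquad G=\kappa_1/H,\qquad \ell=1/\kappa_1,\qquad \Lambda=1,$$
and define
$$\theta=\frac{H-1}{H+1},\qquad \vartheta=\frac{G-1}{G+1},\qquad \Delta=\Lambda-\ell,\qquad \varrho=\mu+\ell d_-.\tag{9}$$
Set the four stored vectors to zero and $k=0$.

**Step 1.** Compute
$$\xi=\big[(H-1)\hat p+\Delta(c_0-D\hat v)\big]/H.\tag{10}$$

**Step 2.** Solve the first subproblem and update the multiplier:
$$\left.\begin{aligned}
\tilde\nu&=\big[\kappa_1\xi-(G-1)C\hat z\big]/(\kappa_1-1),\\
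z&=\arg\min_{z'}\Big\{\varphi(z')-\langle C^T\tilde\nu,z'\rangle+\tfrac{G-1}2\|z'-\hat z\|^2\Big\},\\
\nu&=\big[\kappa_1\xi-(G-1)Cz\big]/(\kappa_1-1),\\
r&=\nu+Cz,\qquad \hat z^+=z+\vartheta(z-\hat z).
\end{aligned}\right\}\tag{11}$$

**Step 3.** Update the multiplier again and solve the second subproblem:
$$\left.\begin{aligned}
p&=\nu-\ell r,\qquad \hat p^+=p+\theta(p-\hat p),\qquad \bar v^+=\theta\bar v+(1-\theta)\hat v,\\
\hat\nu&=\hat p^++\ell(c_0-D\bar v^+),\\
v&=\arg\min_{v'}\Big\{\psi(v')-\langle D^T\hat\nu,v'\rangle+\tfrac{\ell d_-}2\|v'-\bar v^+\|^2+\tfrac{\varrho(H-1)}2\|v'-\hat v\|^2\Big\},\\
\hat v^+&=v+\theta(v-\hat v).
\end{aligned}\right\}\tag{12}$$

**Step 4.** Record $(z^{k+1},v^{k+1},\nu^{k+1})=(z,v,\nu)$, increase $k$ by one, and go to Step 1 with the updated vectors.

The coefficient $G-1$ may be negative. The first subproblem is nevertheless $G$-strongly convex, so it is well defined.

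For problem (1), the output after $k\ge1$ iterations is
$$\lambda^k=\frac{\nu^k}{\sqrt m},\qquad x^k=\nabla f^*(A^T\lambda^k),\qquad y^k=\begin{cases}v^k&\text{in Class I},\\ \nabla g^*(B^T\lambda^k)&\text{in Class II}.\end{cases}\tag{13}$$

**Lemma 2** *The point $w^k=(x^k,y^k,\lambda^k)$ can be computed with at most $k+1$ products with each of $A,A^T,B,B^T$.*

*Proof* An iteration needs only the new products $C^T\tilde\nu$, $Cz$, $D^T\hat\nu$ and $Dv$. The images of the stored vectors follow from their linear recurrences.

The matrix $\tilde A$ need not be formed. Since $\varphi$ depends on $z_2$ only through the additive term $\frac12\|z_2\|^2$, induction gives $z_2=\tilde A\zeta$ and $\hat z_2=\tilde A\hat\zeta$, where
$$G\zeta=(G-1)\hat\zeta+\tilde\nu/\sqrt{mL_f},\qquad \hat\zeta^+=\zeta+\vartheta(\zeta-\hat\zeta).$$
We store $\hat\zeta$ and $A^T\hat\zeta$ instead of $\hat z_2$. The single product $A^T\tilde\nu$ then yields both $z_1$ and $A^T\zeta$. One product with $A$ yields
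$$\sqrt m\,Cz=A\big(\sqrt\eta\,z_1+A^T\zeta/\sqrt{L_f}\big)-a_-\zeta/\sqrt{L_f}.$$
In Class II the second block is handled in the same way, with $H,\theta$ in place of $G,\vartheta$. Finally, (13) needs at most one more product with each of $A^T$ and $B^T$. □

**Remark 1** In terms of $f$, the first subproblem gives $z_1=(x-\nabla f(x)/L_f)/\sqrt\eta$, where $x$ solves
$$(L_f/\mu_f-G)\nabla f(x)+(G-1)L_f\,x=s$$
for a known vector $s$. If $1<G<L_f/\mu_f$, this is an ordinary proximal step of $f$. For other values of $G$ it is still a uniquely solvable equation involving only $f$, and it splits into scalar equations when $f$ is separable. The same description applies to $g$ in Class II. In Class I, the second subproblem is always an ordinary proximal step of $g$.

## 4 A Feedback Interpretation

Step 2 interacts with the rest of the algorithm only by receiving $\xi$ and returning a pair $(\nu,r)$. Given $0<\ell<\Lambda$, attach to such a pair the vectors
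$$p=\nu-\ell r,\qquad q=\Lambda r-\nu.\tag{14}$$
We study the two parts separately. Section 5.3 needs more general parameters than those of Step 0, so we allow them here. Definitions (9) remain in force.

**First part.** This is Step 2 with any $G>0$ and any input $\xi$. With $(\ell,\Lambda)=(1/\kappa_1,1)$, formulas (11) give
$$q=Cz,\qquad p=\frac{(\kappa_1-1)\nu-Cz}{\kappa_1},\qquad p+\frac G{\kappa_1}q=\xi.\tag{15}$$

**Second part.** This consists of Steps 1 and 3, with any $0<\ell<\Lambda$, any $H>1$, and any pair $(\nu,r)$ such that
$$H^2\varrho\ge\mu+\Lambda d_+,\qquad p+q/H=\xi.\tag{16}$$

In Algorithm 1, (16) holds because $H^2\ge\kappa_2$ and $G/\kappa_1=1/H$.

Assign the stationary value $z^\star$ to $z,\hat z$, the value $v^\star$ to $v,\hat v,\bar v$, and the value $\nu^\star$ to $\nu,\tilde\nu,\hat\nu$. Assign to $r$ the value
$$r^\star=\nu^\star+Cz^\star=c_0-Dv^\star.$$
Define $p^\star,q^\star$ by (14), and assign $p^\star$ to $\hat p$. Define $\xi^\star$ by the last equation of (15) or (16), according to the part. Since $p^\star+q^\star=\Delta r^\star$, these values satisfy every affine relation of the respective part.

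**Convention.** In the rest of this section and in the estimates of Section 5, each working vector stands for its deviation from its stationary value. The deviations satisfy the same affine relations with $c_0=0$.

Subtract (7) from the optimality conditions of the two subproblems. Strong monotonicity gives
$$\langle C^T\tilde\nu-(G-1)(z-\hat z),\,z\rangle\ge\|z\|^2,\tag{17}$$
$$\langle D^T\hat\nu-\ell d_-(v-\bar v^+)-\varrho(H-1)(v-\hat v),\,v\rangle\ge\mu\|v\|^2.\tag{18}$$

We also use one identity repeatedly. Let $T>0$, $\delta=(T-1)/(T+1)$ and $\hat s^+=s+\delta(s-\hat s)$. Expanding the squares shows that, for every symmetric $S$,
$$\langle Ts-(T-1)\hat s,\,Ss\rangle=\frac{\|\hat s^+\|_S^2-\delta^2\|\hat s\|_S^2}{1-\delta^2}.\tag{19}$$

## 5 Convergence Analysis

### 5.1 Basic Properties

Let $S=I-C^TC/(\kappa_1-1)$, so that $0\preceq S\preceq I$. The first lemma says that the first part satisfies the sector inequality $\langle p,q\rangle\ge0$ up to a change in stored energy.

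**Lemma 3** *For the first part,*
$$\frac{\langle p,q\rangle}{1-1/\kappa_1}\ge\frac{\|\hat z^+\|_S^2-\vartheta^2\|\hat z\|_S^2}{1-\vartheta^2},\qquad \|z\|+\|\nu\|\le\Gamma\big(\|\xi\|+\|\hat z\|_S\big),$$
*where $\Gamma$ depends only on $G$ and $\kappa_1$.*

*Proof* By (11), $\tilde\nu=\nu+(G-1)C(z-\hat z)/(\kappa_1-1)$. Hence (17) becomes
$$\langle\nu,Cz\rangle\ge\|z\|^2+(G-1)\langle z-\hat z,Sz\rangle.$$
Subtract $\|Cz\|^2/(\kappa_1-1)$ from both sides. By (15), the left side becomes $\langle p,q\rangle/(1-1/\kappa_1)$. The right side becomes $\langle Gz-(G-1)\hat z,Sz\rangle$, and (19) gives the first claim.

Inequality (17) can also be written as
$$G\|z\|^2\le\Big\langle\frac{\kappa_1}{\kappa_1-1}C^T\xi+(G-1)S\hat z,\ z\Big\rangle.$$
Since $\|S\hat z\|\le\|\hat z\|_S$, this bounds $z$. The formula for $\nu$ in (11) then bounds $\nu$. □

For the second part, define
$$Q=\ell(D^TD-d_-I)\succeq0,\qquad t=D^T\hat p-Q\bar v,\qquad R=\|\hat p\|^2/\Delta+\|\bar v\|_Q^2,$$
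and the quadratic form
$$W(\hat p,\bar v,\hat v)=\theta R+\varrho\|\hat v\|^2-(1-\theta)\langle t,\hat v\rangle.\tag{20}$$
We write $W$ and $W^+$ for its values before and after an update.

**Lemma 4** *For the second part, the form (20) is positive semidefinite and $\|\xi\|^2\le\Delta W$. Moreover, the number*
$$\Xi=\theta^2W-\frac{\theta(1-\theta^2)}\Delta\langle p,q\rangle$$
*satisfies $W^+\le\Xi$ and $\varrho(1+\theta)^2\|v\|^2\le4\Xi$.*

*Proof* By (16),
$$\Delta D^TD+Q=\Lambda D^TD-\ell d_-I\preceq\varrho(H^2-1)I=\frac{4\theta\varrho}{(1-\theta)^2}I.$$
The Cauchy–Schwarz inequality therefore gives
$$(1-\theta)|\langle t,\hat v\rangle|\le(1-\theta)\sqrt R\,\big(\Delta\|D\hat v\|^2+\|\hat v\|_Q^2\big)^{1/2}\le2\sqrt{\theta\varrho R}\,\|\hat v\|.$$
So (20) is positive semidefinite. From (10) we have $2\theta\hat p-(1-\theta)\Delta D\hat v=(1+\theta)\xi$. Consequently,
$$0\le W(\hat p-\xi,\bar v,\hat v)=W-\|\xi\|^2/\Delta.$$

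Next, (10) and (16) give $q+Hp-(H-1)\hat p+\Delta D\hat v=0$. Take the inner product with $p=(\hat p^++\theta\hat p)/(1+\theta)$ and use (19). This yields
$$\frac{1-\theta^2}\Delta\langle p,q\rangle+\frac{\|\hat p^+\|^2-\theta^2\|\hat p\|^2}\Delta+(1-\theta)\langle D^T(\hat p^++\theta\hat p),\hat v\rangle=0.$$
Since $\bar v^+-\theta\bar v=(1-\theta)\hat v$, we also have
$$\|\bar v^+\|_Q^2-\theta^2\|\bar v\|_Q^2-(1-\theta)\langle Q(\bar v^++\theta\bar v),\hat v\rangle=0.$$
Adding these two equations gives
$$\frac{1-\theta^2}\Delta\langle p,q\rangle+R^+-\theta^2R+(1-\theta)\langle t^++\theta t,\hat v\rangle=0.$$
After multiplication by $\theta$, this is precisely
$$W(\hat p^+,\bar v^+,-\theta\hat v)=\Xi.\tag{21}$$

By (12), $D^T\hat\nu+\ell d_-\bar v^+=t^+$. Thus (18) and (19) imply
$$\langle t^+,v\rangle\ge\varrho\langle Hv-(H-1)\hat v,v\rangle=\varrho\,\frac{\|\hat v^+\|^2-\theta^2\|\hat v\|^2}{1-\theta^2}.$$
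Substituting $(1+\theta)v=\hat v^++\theta\hat v$, we obtain
$$\varrho\|\hat v^+\|^2-(1-\theta)\langle t^+,\hat v^+\rangle\le\varrho\theta^2\|\hat v\|^2+\theta(1-\theta)\langle t^+,\hat v\rangle.$$
Adding $\theta R^+$ and using (21) proves $W^+\le\Xi$.

Finally, the square root of (20) is a seminorm. The points $(\hat p^+,\bar v^+,\hat v^+)$ and $(\hat p^+,\bar v^+,-\theta\hat v)$ both have seminorm at most $\sqrt\Xi$, and their difference is $(0,0,(1+\theta)v)$. The triangle inequality proves the last claim. □

### 5.2 Convergence

**Theorem 1** *Let problem (1) belong to Class I or II, and let $\theta=\theta(\max\{\kappa_A,\kappa_B\})$. The output (13) of Algorithm 1 satisfies*
$$\|w^k-w^\star\|\le\Gamma\theta^k\|w^\star\|,\qquad k\ge1,$$
*where $\Gamma$ depends only on the class constants.*

*Proof* Since $1<\kappa_1\le H^2$, we have $1/H<G\le H$, and hence $|\vartheta|\le\theta$. Define
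$$V=W+\omega\|\hat z\|_S^2,\qquad \omega=\frac{\theta(1-\theta^2)}{1-\vartheta^2}.$$
Here $\Delta=1-1/\kappa_1$, so Lemmas 3 and 4 give
$$V^+\le\Xi+\omega\|\hat z^+\|_S^2\le\theta^2W+\omega\vartheta^2\|\hat z\|_S^2\le\theta^2V.$$
Thus $V$ contracts by the factor $\theta^2$. The numbers $\Xi$, $\|\xi\|^2$ and $\|\hat z\|_S^2$ are all at most $\Gamma V$. The remaining bounds of the two lemmas give
$$\|z\|+\|v\|+\|\nu\|\le\Gamma\sqrt V.$$

The initial deviations are $-z^\star,-p^\star,-v^\star,-v^\star$. By Lemma 1, the initial value of $V$ is at most $\Gamma\|w^\star\|^2$. The maps $\nabla f^*$ and, in Class II, $\nabla g^*$ are Lipschitz with constants $1/\mu_f$ and $1/\mu_g$. The estimate therefore passes to (13). □

The requirement $H^2\ge\kappa_1$ is used only to get $|\vartheta|\le\theta$. The requirement $H^2\ge\kappa_2$ is used only to make (20) semidefinite. This is why the maximum of the two condition numbers appears.

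### 5.3 Different Numbers of Products

When $\kappa_A$ and $\kappa_B$ are far apart, the better conditioned block can be visited less often.

**Theorem 2** *For Class I or II there is $\Gamma$ such that, for every $\varepsilon\in(0,1)$, we have $\mathcal E(N_A,N_B)\le\varepsilon$ whenever*
$$N_A\ge2\sqrt{\kappa_A}\log(\Gamma/\varepsilon)\quad\text{and}\quad N_B\ge2\sqrt{\kappa_B}\log(\Gamma/\varepsilon).$$

*Proof* It suffices to treat (6), using the implementation in Lemma 2 and the output (13). Additive constants in the counts are absorbed into $\Gamma$.

*Case 1: $\kappa_1\le\kappa_2$.* Put $h=\sqrt{\kappa_1}$ and $K=\lceil\sqrt{\kappa_2/\kappa_1}\,\rceil$. Use the first part with $G=h$, and the second part with
$$\ell=1/(2\kappa_1),\qquad\Lambda=2,\qquad H=2hK.$$
The inequality in (16) holds because $H^2\ge4\kappa_2$.

Describe a pair $(\nu,r)$ by $\alpha=\nu+r/h$ and $\beta=\nu-r/h$. If $(\ell,\Lambda)=(1/(sh),s/h)$ and $\delta_s=(s-1)/(s+1)$, then
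$$p=\frac{s+1}{2s}(\delta_s\alpha+\beta),\qquad q=\frac{s+1}2(\delta_s\alpha-\beta),\qquad \langle p,q\rangle=\frac{\delta_s^2\|\alpha\|^2-\|\beta\|^2}{1-\delta_s^2}.\tag{22}$$
The first part has $s=h$ and the second has $s=2h$.

The method stores one more vector $\beta$, initially zero. In the original variables, one cycle is as follows.

(a) Run the second part $K$ times with $\beta$ fixed. In run $j$, determine $\alpha_j$ from $p+q/H=\xi$. By (22), the coefficient of $\alpha_j$ in this equation is a positive scalar.

(b) Let $\bar\alpha$ be the average of $\alpha_1,\dots,\alpha_K$ with weights proportional to $\theta^{2(K-j)}$. Run the first part once with $\xi=(1-1/h)\bar\alpha$. By (15) and (22), the returned pair has $\alpha=\bar\alpha$. Take its other coordinate as $\beta^+$.

Both operations preserve the stationary values, so we may again work with deviations. Let $\Theta=\theta^K$, and let $\Xi_K$ be the value of $\Xi$ in the last run of (a). Iterating Lemma 4 and using convexity of the squared norm gives
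$$0\le W^+\le\Xi_K\le\Theta^2W+\omega_2\big(\|\beta\|^2-\delta_{2h}^2\|\bar\alpha\|^2\big).\tag{23}$$
Here $W,W^+$ refer to the whole cycle, and
$$\omega_2=\frac{\theta(1-\theta^2)}{\Delta(1-\delta_{2h}^2)}\sum_{j=1}^K\theta^{2(K-j)}.$$
With $\omega_1=1-1/\kappa_1$, Lemma 3 and (22) give
$$\|\beta^+\|^2+\omega_1\|\hat z^+\|_S^2\le\delta_h^2\big(\|\bar\alpha\|^2+\omega_1\|\hat z\|_S^2\big).\tag{24}$$

We have $\delta_s=\exp(-2\operatorname{artanh}(1/s))$. The function $\operatorname{artanh}$ is convex on $[0,1)$ and vanishes at zero, so $\delta_s\le\delta_{js}^{\,j}$ for all integers $j\ge1$. Hence $\delta_h\le\delta_{2h}^2\le\delta_{2h}\Theta$. Also $\Theta\le e^{-2K/H}=e^{-1/h}$. By (23) and (24), the quantity
$$V=W+\omega_2\Theta^{-2}\big(\|\beta\|^2+\omega_1\|\hat z\|_S^2\big)$$
satisfies $V^+\le\Theta^2V$.

Inequality (23) also bounds $\Xi_K$ and $\|\bar\alpha\|^2$ by $\Gamma V$. Lemmas 3 and 4 then bound the last $v$ from (a), and $z,\nu$ from (b), by $\Gamma\sqrt V$. Therefore $\lceil h\log(\Gamma/\varepsilon)\rceil$ cycles suffice. A cycle uses one product with each of $C,C^T$ and $K$ with each of $D,D^T$. The claim follows from $hK\le2\sqrt{\kappa_2}$.

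*Case 2: $\kappa_2<\kappa_1\le4\kappa_2$.* Apply Theorem 1. Its rate is at most $e^{-2/\sqrt{\kappa_1}}\le e^{-1/\sqrt{\kappa_2}}$.

*Case 3: $\kappa_1>4\kappa_2$.* The definition of $\kappa_2$ gives
$$\mu(\kappa_2-1)=d_+-\kappa_2d_-/\kappa_1\ge\tfrac34d_+.$$
So $\mu>0$ and $\kappa_1':=1+d_+/\mu\le\frac43\kappa_2$. Exchange the blocks. Take $\sqrt\mu\,v$ as the first variable, and take $z$ as the second, with lower spectral bound zero. The new condition numbers are $\kappa_1'$ and $\kappa_2'=\kappa_1>\kappa_1'$. Case 1 gives the claim, with the $z$-block implemented as the second block of Class II is in Lemma 2. □

## 6 Lower Bounds and Optimality

### 6.1 A Family of Difficult Matrices

Let $J_\pm$ be the $n\times n$ lower bidiagonal matrices with diagonal $(1/\sqrt2,\frac12,\dots,\frac12)$ and subdiagonal entries $\pm\frac12$. Then $J_\pm J_\pm^T=(I\pm P)/2$. Here $P$ is symmetric and tridiagonal, with zero diagonal and off-diagonal $(1/\sqrt2,\frac12,\dots,\frac12)$.

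For $U=(u_1,\dots,u_n)\in\mathbb R^{d\times n}$ with orthonormal columns, define
$$M_+=I-UU^T+UJ_+U^T,\qquad M_-=UJ_-U^T.$$
These matrices satisfy
$$M_+M_+^T+M_-M_-^T=I.\tag{25}$$

**Lemma 5** *Let $\sigma_+>\sigma_->0$, $\theta=\theta(\sigma_+/\sigma_-)$ and $N\ge0$. Let $s$ solve*
$$(\sigma_+M_+M_+^T+\sigma_-M_-M_-^T)s=u_1.\tag{26}$$
*If $n$ is large enough, independently of $d$ and $U$, then each of $s$, $M_+^Ts$ and $M_-^Ts$ has a component in $\operatorname{span}\{u_{N+2},\dots,u_n\}$ whose norm is at least $\frac12\theta^{N+1}$ times its own.*

*Proof* We have $s=Us_0$, where
$$\frac{\sigma_+-\sigma_-}2\Big(\frac{\theta+\theta^{-1}}2I+P\Big)s_0=e_1.$$
Put $\tau_j=(-1)^j(\theta^j-\theta^{2n-j})$ for $0\le j\le n$. Then $\tau_n=0$ and
$$\tau_{j-1}+(\theta+\theta^{-1})\tau_j+\tau_{j+1}=0.$$
So the vector $(\tau_0/\sqrt2,\tau_1,\dots,\tau_{n-1})$ satisfies rows $2,\dots,n$ of the system. The matrix is invertible, and hence $s_0$ is a nonzero multiple of this vector. With the same factor, $J_\pm^Ts_0$ has entries $(\tau_j\pm\tau_{j+1})/2$ for $0\le j<n$.

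Remove this factor and pad the vectors with zeros. As $n\to\infty$, they converge in $\ell^2$ to
$$(1/\sqrt2,-\theta,\theta^2,\dots)\qquad\text{and}\qquad\tfrac{1\mp\theta}2(1,-\theta,\theta^2,\dots).$$
In each limit, the part after the first $N+1$ entries has norm at least $\theta^{N+1}$ times the whole. Since $M_\pm^Ts=UJ_\pm^Ts_0$, the claim follows. □

Call a request $(s_1,s_2)\mapsto(M_+s_1,M_-s_2)$ a *forward query*, and a request $s_1\mapsto(M_+^Ts_1,M_-^Ts_1)$ a *backward query*.

**Lemma 6** *Let $n\ge N+2$ and $d\ge n+3N+5$, and fix a unit vector $u_1$. Suppose that a deterministic procedure makes at most $N$ queries of each type and returns at most five vectors in $\mathbb R^d$. Then there is a matrix $U$, with first column $u_1$, for which all returned vectors are orthogonal to $u_{N+2},\dots,u_n$.*

*Proof* We choose the columns while the procedure runs. Each new column is a unit vector orthogonal to the earlier columns and to all vectors submitted so far.

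Suppose that $u_1,\dots,u_k$ have been chosen when $s_1$ is submitted. Under this rule, $U^Ts_1$ is supported on its first $k$ coordinates. The matrices $J_\pm^T$ preserve that support, so a backward query can be answered using only $u_1,\dots,u_k$. The matrices $J_\pm$ extend the support by at most one coordinate, so a forward query can be answered after choosing $u_{k+1}$.

At termination at most $N+1$ columns have been chosen. Choose the rest by the same rule, and also orthogonal to the returned vectors. There are at most $3N+5$ submitted and returned vectors, so the dimension suffices. All answers agree with the final $U$. □

### 6.2 The Optimal Rate

**Theorem 3** *Fix Class I or Class II, and consider the deterministic methods of Definition 1.*

*(i) For all $N_A,N_B\ge0$,*
$$\mathcal E(N_A,N_B)\ge\tfrac12\max\big\{\theta(\kappa_A)^{N_A+1},\ \theta(\kappa_B)^{N_B+1}\big\}.$$
*The bound for either matrix remains valid if the other matrix is given to the method.*

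*(ii) With $\kappa=\max\{\kappa_A,\kappa_B\}$,*
$$\tfrac12\theta(\kappa)^{N+1}\le\mathcal E(N,N)\le\Gamma\,\theta(\kappa)^N,\qquad\text{and hence}\qquad \lim_{N\to\infty}\mathcal E(N,N)^{1/N}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

*(iii) In Class II, suppose that a method accesses the matrices only through at most $N$ products with the stacked matrix $(A,B)$ and at most $N$ with its transpose. Its worst-case relative error is at least $\frac12\theta(\kappa_A+\kappa_B-1)^{N+1}$.*

*Proof* We construct problems with three properties. First, $f,g,c$ depend on $U$ only through $u_1$. Second, products with the hidden matrix and its transpose can be simulated by queries of the two respective types. Third, $w^\star$ consists of at most five blocks in $\mathbb R^d$, each a scalar multiple of $s$, $M_+^Ts$ or $M_-^Ts$, where $s$ solves (26). For such a family, Lemmas 5 and 6 applied block by block give
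$$\|w-w^\star\|\ge\tfrac12\theta(\sigma_+/\sigma_-)^{N+1}\|w^\star\|.\tag{27}$$
In each construction the required spectral bounds follow from (25), and $w^\star\ne0$.

*The matrix $A$ is hidden.* Take
$$A=(\sqrt{a_+}M_+,\ \sqrt{a_-}M_-),\qquad f(x_1,x_2)=\tfrac{\mu_f}2\|x_1\|^2+\tfrac{L_f}2\|x_2\|^2,\qquad c=u_1.\tag{28}$$
Then $x_1^\star=\sqrt{a_+}M_+^T\lambda^\star/\mu_f$ and $x_2^\star=\sqrt{a_-}M_-^T\lambda^\star/L_f$.

In Class I, let $B=\sqrt{b_+}I$ and let $g$ be the indicator function of $\{0\}$. Then $y^\star=0$, and $\lambda^\star$ solves (26) with $\sigma_+=a_+/\mu_f$ and $\sigma_-=a_-/L_f$.

In Class II, let $B=\sqrt{b_-}I$ and $g=\frac{L_g}2\|\cdot\|^2$. Then $y^\star=\sqrt{b_-}\lambda^\star/L_g$, and both $\sigma_\pm$ increase by $b_-/L_g$. In both classes $\sigma_+/\sigma_-=\kappa_A$.

*The matrix $B$ is hidden.* In Class II, exchange the two blocks. In Class I, take $c=0$ and
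$$A=\begin{pmatrix}\sqrt{a_-}I&0\\0&\sqrt{a_+}I\end{pmatrix},\qquad B=\begin{pmatrix}\sqrt{b_+}M_+^T\\ \sqrt{b_-}M_-^T\end{pmatrix},$$
$$f(x_1,x_2)=\tfrac{L_f}2\|x_1\|^2+\tfrac{\mu_f}2\|x_2\|^2,\qquad g(y)=\tfrac{\mu_g}2\|y\|^2-\langle u_1,y\rangle.$$
The constraint gives $x_1^\star=-\sqrt{b_+/a_-}\,M_+^Ty^\star$ and $x_2^\star=-\sqrt{b_-/a_+}\,M_-^Ty^\star$. The two blocks of $\lambda^\star$ are multiples of these vectors. Eliminating $x$ shows that $y^\star$ solves (26) with
$$\sigma_+=\mu_g+b_+L_f/a_-,\qquad \sigma_-=\mu_g+b_-\mu_f/a_+.$$
Thus $\sigma_+/\sigma_-=\kappa_B$.

In each of these problems the other matrix does not depend on $U$. Hence (27) proves (i).

The lower bound in (ii) follows from (i). For $N\ge2$, the upper bound follows from Lemma 2 and Theorem 1 with $k=N-1$. For $N\le1$, return zero and enlarge $\Gamma$.

For (iii), use (28) together with
$$B=(\sqrt{b_+}M_+,\ \sqrt{b_-}M_-),\qquad g(y_1,y_2)=\tfrac{\mu_g}2\|y_1\|^2+\tfrac{L_g}2\|y_2\|^2.$$
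A product with $(A,B)$ needs one forward query, and a product with its transpose needs one backward query. Now $\lambda^\star$ solves (26) with $\sigma_+=a_+/\mu_f+b_+/\mu_g$ and $\sigma_-=m$. Their ratio is $\kappa_A+\kappa_B-1$, and (27) applies. □

**Remark 2** In Class I with $\mu_g=0$, we have $\kappa=\kappa_A\,b_+/b_-$, whereas optimally tuned ADMM with exact subproblems has rate $\theta(\kappa_A)$. Relative to that method, linearizing the $x$-subproblem loses nothing in rate. Linearizing the $y$-subproblem multiplies the condition number by exactly $b_+/b_-$. In particular, there is no loss when $B=-I$.

**Remark 3** In Class II, the dual objective is smooth and strongly convex with condition number at most $\kappa_A+\kappa_B-1$. The triple momentum method [16] applied to it uses the same four products per iteration and guarantees the rate $1-(\kappa_A+\kappa_B-1)^{-1/2}$. When $\kappa_A=\kappa_B\to\infty$, the rate of Algorithm 1 corresponds to $2\sqrt2$ times fewer iterations. By Theorem 3(iii), a factor $\sqrt2$ of this gain is out of reach for every deterministic method that uses only the stacked matrix.

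**Remark 4** Since $\log(1/\theta(\kappa))\le2/(\sqrt\kappa-1)$, Theorem 3(i) shows that accuracy $\varepsilon<\frac12$ requires
$$N_A+1\ge\tfrac12(\sqrt{\kappa_A}-1)\log\frac1{2\varepsilon},$$
and likewise for $B$. If $\kappa_A,\kappa_B\ge4$, both counts in Theorem 2 are therefore within a factor $8+o(1)$ of their lower bounds as $\varepsilon\to0$.

## 7 Conclusion

For Classes I and II, we have determined the optimal dimension-free linear rate of deterministic methods that use one product with each constraint matrix and its transpose per iteration. The rate is governed by the larger of two condition numbers, and a stationary alternating method attains it. In Class II, treating the matrices separately is provably faster than stacking them.

The results need a smooth, strongly convex first block with a matrix of full row rank, so they do not cover the merely convex model of [6]. We have not determined the best prefactor $\Gamma$, the exact rate for general unequal budgets, or the optimal rate of randomized methods.
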